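# How Far a Deadline Lets Targeted Influence Maximization Go Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Targeted influence maximization asks for $k$ seeds that register the most users near an event before a deadline $\alpha$, when users receive news only at login. Its approximation ratio of $1-1/e$ is optimal for arbitrary influence probabilities. However, the problem is evaluated with the weighted cascade probabilities $1/inDegree(v)$. We show that the best ratio for these probabilities depends polynomially on the deadline.

Under the Unique Games Conjecture, a ratio of $1-1/e+O(1/\sqrt{\lambda\alpha})$ is NP-hard when users log in with probability $\lambda$ and $\lambda\alpha$ is a large constant. When no user has exactly one in-neighbor, we give a randomized algorithm, polynomial in the input size and $\alpha$, with ratio $1-1/e+\Omega(\alpha^{-5/8})$ for all login probabilities and locations. If users are also always online and the network is layered or has depth at most $\alpha$, its gain over $1-1/e$ is $\Omega(\alpha^{-1/2}/\log^2(2\alpha))$. This matches the hardness bound up to the logarithmic factor. In contrast, greedy selection can be held to a gain of $O(1/\alpha)$.

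## 1. INTRODUCTION

Song, Hsu and Lee [16] introduced targeted influence maximization to combine the location of an event with its deadline. Their Target-IM algorithm selects seeds greedily and aims at the ratio $1-1/e-\varepsilon$. For arbitrary influence probabilities, no better constant than $1-1/e$ is possible unless P = NP [7, 9]. Their experiments, however, use the *weighted cascade* rule $p(u,v)=1/inDegree(v)$ and a fixed deadline. The usual reduction does not apply here, since it gives a user many incoming edges of probability 1.

Suppose an organizer wants to reach a resident who follows two broadcasters, and everyone is always online. Seeding one broadcaster succeeds with probability $1/2$ and seeding both with probability $3/4$. The second seed adds 50%, whereas in a hard coverage instance it would add nothing. Now let the news travel through a binary tree of nine levels, whose leaves each follow both broadcasters. The probabilities become about $0.224$ and $0.259$, so the second seed adds only 15%. The network is closer to a coverage instance, but it needs ten time points.

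This example suggests that the deadline limits how hard the problem can be. In this paper, we bound the *gain*, that is, the amount by which an approximation ratio exceeds $1-1/e$.

- Under the Unique Games Conjecture (UGC), a gain of $C/\sqrt{\lambda\alpha}$ is NP-hard under weighted cascade. Here $C$ is an absolute constant, $\lambda$ is the login probability, and $\lambda\alpha$ is fixed and large (Theorem 1).
- Greedy selection with exact marginal values has worst-case gain $O(1/\alpha)$ (Theorem 2).
- If no user has exactly one in-neighbor, our randomized algorithm Core-IM gains $\Omega(\alpha^{-5/8})$. If the instance is also synchronous (Definition 2), it gains $\Omega(\alpha^{-1/2}/\log^2(2\alpha))$ (Theorem 3).

These bounds do not depend on the network size, the degrees or $k$. They determine the optimal exponent, $1/2$, in the synchronous case. In the general case they place it between $1/2$ and $5/8$, and we do not close this gap.

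Section 2 reviews related work and Section 3 gives the definitions. Section 4 proves the lower bounds. Section 5 presents Core-IM and its analysis, and Section 6 concludes.

## 2. RELATED WORK

Kempe et al. [9] established the greedy ratio for influence maximization. Chen et al. [6] added deadlines and login events, and the work in [16] added locations. Borgs et al. [5] introduced reverse reachable sampling, and Zhang [17] recently removed the factor $k$ from its running time. These methods aim at $1-1/e-\varepsilon$.

Other works restrict the network. Khanna and Lucier [10] beat $1-1/e$ on undirected networks with symmetric probabilities and no deadline. Liu and Tao [12] study acyclic networks and trees. Schoenebeck and Tao [15] prove hardness results on undirected networks and study weighted cascade. As we recall it, their work also carries the $1-1/e$ barrier to directed weighted cascade networks of unrestricted depth. We regard that limiting statement as known. Our contribution is the rate at which it is approached.

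Ageev and Sviridenko [1] obtain the ratio $1-(1-1/d)^d$ for coverage when each element lies in at most $d$ sets. We use their rounding. Their bound alone gives no gain in terms of $\alpha$, because reverse reachable sets can be arbitrarily large.

Our Lemma 2 adapts the pairwise independence test of Austrin and Mossel [3]. Theorem 2 embeds a bipartite example for greedy coverage, in the spirit of [4]. Random marking follows the ghost field method of percolation [2], where conditioning on a canonical path and applying Harris's inequality [8] is also standard.

We know of no earlier work that quantifies the best ratio under weighted cascade in terms of the deadline.

## 3. PRELIMINARIES

We use the Independent Cascade model with Login events (IC-L) [6, 16] on a directed network $G=(V,E)$ with $n$ nodes. Each edge $\langle u,v\rangle$ is independently *live* with probability $p(u,v)$. At each step, $v$ logs in independently with probability $login(v)$. Seeds are influenced at time 0. Any other node is influenced at its first login after one of its live in-neighbors is influenced.

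**DEFINITION 1 (TARGETED INFLUENCE MAXIMIZATION [16]).** *Given an integer deadline $\alpha\ge1$, an event location $\gamma$ and registration probabilities $f(\gamma,l_v)$, find a set $S$ of at most $k$ seeds maximizing $\Phi(S)$, the expected sum of $f(\gamma,l_v)$ over the users influenced by time $\alpha$.*

**DEFINITION 2 (NORMALIZED AND SYNCHRONOUS INSTANCES).** *An instance is normalized if every $p(u,v)\le 1/2$ and $\sum_u p(u,v)\le1$ for every $v$. It is synchronous if every login probability is 1 and, for all $u,v$, the simple paths from $u$ to $v$ either all have at most $\alpha$ edges or all have more.*

Weighted cascade instances are normalized when no in-degree equals 1. With users always online, layered networks of any depth and acyclic networks of depth at most $\alpha$ are synchronous.

Since logins are memoryless, we may give each node $w$ an independent geometric waiting time $D_w\ge1$ with parameter $login(w)$. Replace each edge $\langle v,w\rangle$ by an *arc* $e$ from $w$ to $v$, with probability $p_e=p(v,w)$ and length $D_w$. Draw a root $r$ with probability proportional to $f(\gamma,l_r)$. The *reverse reachable (RR) set* $R$ consists of the nodes within distance $\alpha$ of $r$ along live arcs. After dividing by the total weight,
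$$\Phi(S)=\Pr[R\cap S\ne\emptyset],\qquad OPT\ge 1/n.$$

The *time* of an arc $e$ leaving $w$ is $\tau(e)=dist(r,w)+D_w$. We *explore* $R$ by repeatedly revealing the earliest unrevealed arc that leaves a discovered node and has time at most $\alpha$. The distance of a node is final when it is discovered.

**DEFINITION 3 (CORE).** *An arrival at $v$ is a live arc into $v$ with time at most $\alpha$. The core $R^\circ\subseteq R$ consists of $r$ and all nodes with at least two arrivals.*

We write $\kappa=1-1/e$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. *Harris's inequality* [8] states that decreasing functions of independent binary variables have nonnegative covariance. In particular, conditioning on a decreasing event cannot make an arc more likely to be live.

## 4. LOWER BOUNDS

### 4.1 Relay Trees

A *relay tree* on $d\ge2$ source nodes is a complete binary tree of height $h$, with edges directed toward its root and an edge from every source to every leaf. Weighted cascade gives the tree edges probability $1/2$ and the source edges probability $1/d$. Let $b_j$ be the probability that the root is eventually influenced when exactly $j$ sources are seeded.

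**LEMMA 1.** *$b_1\le\dots\le b_d\le(1+4d/h)\,b_1$.*

PROOF. For $j\ge1$, the leaves are influenced independently with a probability in $[1/d,1]$. Each level maps a probability $y$ to $y-y^2/4$. The reciprocal $z=1/y$ is therefore mapped to $z+z/(4z-1)$. On $z\ge1$, this map adds at least $1/4$ and has derivative in $(0,1)$. Hence $1/b_d\ge h/4$ and $1/b_1-1/b_d\le d$. □

Given a multiset of $d$-tuples of vertices, its *relay network* has one source per vertex and one relay tree per tuple. Repeated entries in a tuple are replaced by dummy sources that belong to that tree. Roots have $f=1$ and all other nodes have $f=0$. This network is normalized.

### 4.2 Hardness of Approximation

A unique game is a biregular bipartite graph on $U\cup W$ with a permutation $\sigma_{uw}$ of $[m]$ on each edge. A labeling satisfies $uw$ if $\sigma_{uw}$ maps the label of $w$ to that of $u$. The UGC [11], in its standard biregular form, states that for each $\eta>0$ and some $m$, it is NP-hard to distinguish games of value at least $1-\eta$ from games of value at most $\eta$. A proof has been announced [14], but we keep it as a hypothesis.

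We use the following case of a theorem of Mossel [13], stated as Theorem 2.5 in [3]. Let $\nu$ be a pairwise independent distribution on $[d]^d$ with uniform marginals and full support. Draw $z_1,\dots,z_d\in[d]^m$ by sampling each of the $m$ coordinates independently from $\nu$. For every $\varepsilon>0$ there are $\xi,b>0$, independent of $m$, such that
$$\Big|\mathbb E\prod_i\psi(z_i)-(\mathbb E\psi)^d\Big|\le\varepsilon$$
whenever $\psi:[d]^m\to[0,1]$ has all degree-$b$ influences below $\xi$. These influences are convex in $\psi$, are each at most 1, and sum to at most $b$.

**LEMMA 2.** *Assume the UGC and fix a prime $d\ge5$. Given a multiset of $d$-tuples and a budget $k$, it is NP-hard to distinguish whether some $k$ vertices hit at least a $1-3/d$ fraction of the tuples, or any $k$ vertices hit at most a $\kappa+1/d$ fraction.*

PROOF. With probability $1-1/d$, let $\nu$ list the values of a uniformly random affine function on $\mathbb F_d$. Otherwise let it be uniform on $\mathbb F_d^d$. It satisfies Mossel's hypotheses and contains a zero with probability at least $1-2/d$.

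The vertices are $W\times\mathbb F_d^m$, and $k$ is a $1/d$ fraction of their number. To draw a tuple, choose a uniform $u\in U$, independent uniform neighbors $w_1,\dots,w_d$, and $z_1,\dots,z_d$ as above. Output $(w_i,z_i\circ\sigma_{uw_i})_{i\le d}$. A multiset of polynomial size represents this distribution.

Given a labeling of value at least $1-\eta$, select $(w,z)$ when $z$ is zero at the label of $w$. This hits at least a $1-2/d-d\eta$ fraction, which suffices for small $\eta$.

Now suppose the value is at most $\eta$, and select any $k$ vertices. Let $g_w(z)$ indicate that $(w,z)$ is unselected, and put $\psi_u(z)=\mathbb E_w\,g_w(z\circ\sigma_{uw})$. The missed fraction is $\mathbb E_u\mathbb E\prod_i\psi_u(z_i)$. Take $\varepsilon=1/(4d)$.

If label $j$ has influence at least $\xi$ on $\psi_u$, then $\sigma_{uw}^{-1}(j)$ has influence at least $\xi/2$ on $g_w$ for at least a $\xi/2$ fraction of the neighbors $w$. Each $w$ has at most $2b/\xi$ labels of such influence. Give $w$ a random one of them and give $u$ the label $j$. If an $\varepsilon$ fraction of $U$ had such a $j$, this would satisfy an expected fraction at least $\varepsilon\xi^2/(4b)$ of the edges. That is impossible for small $\eta$.

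By Mossel's theorem, biregularity and Jensen's inequality, the missed fraction is thus at least
$$\mathbb E_u(\mathbb E\psi_u)^d-2\varepsilon\ \ge\ (1-1/d)^d-2\varepsilon\ \ge\ 1/e-1/d.\qquad\square$$

**THEOREM 1.** *Assume the UGC. There is an absolute constant $C$ such that, for fixed $\alpha$ and rational $\lambda\in(0,1]$ with $\lambda\alpha$ sufficiently large, the ratio $\kappa+C/\sqrt{\lambda\alpha}$ is NP-hard on normalized weighted cascade instances with all login probabilities $\lambda$. For $\lambda=1$ the instances are synchronous.*

PROOF. Take $h=\lfloor\lambda\alpha/2\rfloor-1$ and a prime $d\in[\sqrt h,2\sqrt h]$. Duplicate the multiset of Lemma 2 until it has $T\ge kd/b_d$ tuples, and form its relay network.

A path from a source to a root has $h+1$ edges. Its total waiting time exceeds $\alpha$ with probability $\Pr[Bin(\alpha,\lambda)\le h]\le\exp(-\lambda\alpha/8)$. Waiting times are independent of the live edges. In the first case of Lemma 2, we therefore have
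$$OPT\ge T\,b_1(1-3/d)\big(1-\exp(-\lambda\alpha/8)\big),$$
counting registered users without normalization.

In the second case, a seed inside a tree affects only one root, so
$$OPT\le T\,b_d(\kappa+1/d)+k\le T\,b_d(\kappa+2/d).$$
By Lemma 1, the quotient of the two bounds is at most $\kappa+O(1/d+d/h)=\kappa+O(1/\sqrt{\lambda\alpha})$. □

### 4.3 Greedy Selection

The next bound concerns the greedy rule itself, so it holds however well the spread is estimated.

**THEOREM 2.** *For every sufficiently large $\alpha$, there is a normalized synchronous weighted cascade instance on which greedy selection with exact marginal values has ratio at most $\kappa+O(1/\alpha)$.*

PROOF. Let $d=2$, $k=h=\alpha-1$ and $\rho=(1+33/h)/k$. For large $\alpha$ we have $(1-\rho)^k\ge1/4$. Create $k$ *row* sources and $k$ *column* sources. Each row shares $T\rho(1-\rho)^{j-1}/k$ relay trees with column $j$, and $T(1-\rho)^k/k$ trees with private dummies. Here $T$ is large and makes these numbers integers. We measure spread in units of $Tb_1$.

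Suppose columns $1,\dots,j$ have been selected, where $0\le j<k$. The best remaining column is $j+1$, with marginal value $\rho(1-\rho)^j$. By Lemma 1, a row adds at most $((1-\rho)^j+8/h)/k$, which is smaller. Any other node affects only one root and adds less when $T$ is large.

Greedy therefore selects all columns and obtains $1-(1-\rho)^k=\kappa+O(1/\alpha)$. The rows obtain 1. □

## 5. PROPOSED METHOD

Throughout this section the instance is normalized. For $x\in[0,1]^V$, write $X=\sum_{v\in R}x_v$ and $X^\circ=\sum_{v\in R^\circ}x_v$, and define
$$L(x)=\mathbb E\min(1,X),\qquad L^\circ(x)=\mathbb E\min(1,X^\circ),$$
$$Q(x)=\mathbb E[1-\exp(-X)],\qquad F(x)=\mathbb E\Big[1-\prod_{v\in R}(1-x_v)\Big].$$
A hat denotes the average over sampled RR sets. Let $\mathcal P=\{x\in[0,1]^V:\sum_vx_v\le k\}$. Pipage rounding [1] turns any $x\in\mathcal P$, in polynomial time, into a set $S$ of at most $k$ seeds with $\hat\Phi(S)\ge\hat F(x)$.

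Let $a=\max(\alpha,\alpha_0)$ for a sufficiently large absolute constant $\alpha_0$. Hidden constants do not depend on $\alpha_0$ until the final conversion to $\alpha$ in Theorem 3.

**Algorithm 1: Core-IM**

1. Set $\varepsilon=1/(na)$. Sample $\theta=\Theta(n\varepsilon^{-2}\log(n/\varepsilon))$ RR sets with their cores.
2. Find $x^1\in\mathcal P$ maximizing $\hat L$ and $x^2\in\mathcal P$ maximizing $\hat L^\circ$.
3. Find $x^3\in\mathcal P$ maximizing $\hat Q$ to within $\varepsilon$.
4. Round all three vectors and return the set with the largest $\hat\Phi$.

The analysis has two parts. If the optimal seeds often lie in $R$ but outside its core, then $x^1$ or $x^3$ gains. Otherwise $x^2$ gains, because $X$ and $X^\circ$ cannot almost always be both near 0 or both near 1 while the individual $x_v$ are small.

We use the parameters
$$(t,\beta)=\begin{cases}(a^{-8/13},\ 8/5)&\text{in general,}\\ (a^{-1/2},\ 1+2a^{-1/2})&\text{for synchronous instances,}\end{cases}$$
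together with $\ell=64\ln a$ and $\mu=t/\ell$. In both cases $1/a\le t\le1/4$ and $(ta)^{-\beta}\gtrsim t$.

### 5.1 Surplus of Rounding

Let $g(z)=\min(z,|z-1|,1)$. Let $X^{>\zeta}$ be the sum of those $x_v$ with $v\in R$ and $x_v>\zeta$.

**LEMMA 3.** *For $\zeta\in(0,1]$,*
$$Q(x)-\kappa L(x)\gtrsim\mathbb E g(X),\qquad F(x)-\kappa L(x)\gtrsim\mathbb E g(X)+\zeta\,\mathbb E\min(1,X^{>\zeta}).$$

PROOF. The function $1-\exp(-z)-\kappa\min(1,z)$ is strictly concave on $[0,1]$ and vanishes at both ends. For $z\ge1$ it equals $\exp(-1)-\exp(-z)$. It is therefore $\gtrsim g(z)$.

Further, $\prod_{v\in R}(1-x_v)\le\exp(-X-\zeta X^{>\zeta}/2)$. This supplies the last term when $X\le2$. When $X>2$, that term is dominated by $g(X)=1$. □

We also need a fact about any sum $K$ of independent indicators, each with mean at most $1/2$:
$$\Pr[K=1]\le\frac{\ell}{16}\Pr[K=0]+\frac1a\Pr[K\ge1].\tag{1}$$
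Indeed, with $z=\mathbb EK$ we have $\Pr[K=1]\le2z\Pr[K=0]\le2z\exp(-z)$. The first term of (1) suffices when $z\le2\ln a$, and the second suffices otherwise.

### 5.2 Isolating a Marked Node

Let $A\subseteq V$ be a set of *absorbers*, possibly random but independent of the arcs. Mark each absorber independently with probability $t$. Let $R_A$ be the RR set after deleting all arcs that leave $A$, and put $N=|R_A\cap A|$. Let $M$ be the number of marked nodes in $R_A$. Let $Z$ be an event determined by the root, the waiting times and the arcs, and decreasing in the arcs.

We show that $M=1$ is not too rare compared with $M\ge1$. We repeatedly use the following *walk bound*. The probabilities of being live sum to at most 1 over all simple paths that start at a given node and end at their first absorber. This holds because they are the probabilities of disjoint outcomes of a random walk with transition probabilities $p_e$.

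Fix the root, the waiting times and $A$, and explore $R_A$ without revealing marks. An arc is *pivotal* if $M\ge1$ when it is live and $M=0$ when it is dead.

**LEMMA 4.** *Condition on the history just before an arc $e$ is revealed, and on $e$ being live. Let $\delta_e=\Pr[e\text{ pivotal},Z]$. Then*
$$\Pr[M=1,\ e\text{ pivotal},\ Z]\ge\delta_e^{1+\beta}/t^\beta.$$

PROOF. We may assume that the head $u$ of $e$ is undiscovered, since otherwise $\delta_e=0$. A *route* is a simple path from $u$ through undiscovered nodes that ends at its first absorber and has length at most $\alpha-\tau(e)$. It is *active* if its arcs are live and its end is marked. Let $c_\pi$ be the probability that route $\pi$ is active. By the walk bound, $\sum_\pi c_\pi\le t$.

Let $Z^*$ be the decreasing event that $Z$ holds and that $M$ would be 0 with $e$ dead. On $Z^*$, every shortest path to a marked node of $R_A$ uses $e$. It then continues along an active route, because all discovered nodes have distance at most $\tau(e)$. Hence $\delta_e$ is the probability that $Z^*$ holds and some route is active.

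Give the arcs independent uniform labels in $[0,1]$, and *select* the lexicographically first active route. Fix $\pi=(u_0,\dots,u_m)$ and condition on it being active. A *side arc* is an arc outside $\pi$ that leaves some $u_j$ with $j<m$. Let $K_j$ count the side arcs at $u_j$ along which some active route first departs from $\pi$. Averaging over the labels gives
$$\delta_e=\sum_\pi c_\pi w_\pi,\qquad w_\pi=\mathbb EW,\qquad W=\mathbf 1_{Z^*}\prod_{j<m}\frac1{1+K_j}.$$

We will find disjoint events $\mathcal E_\pi\subseteq\{\pi\text{ active},\ M=1\}\cap Z^*$ whose conditional probabilities are at least $w_\pi^{1+\beta}$. The lemma then follows, since Hölder's inequality gives $\sum_\pi c_\pi w_\pi^{1+\beta}\ge\delta_e^{1+\beta}/t^\beta$.

Consider simple paths that start with a given side arc at $u_j$, whose other arcs are live, and whose interior nodes are undiscovered non-absorbers outside $\pi$.

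- The side arc is an *exit* if such a path ends at a marked node outside $\pi$ and extends $u_0,\dots,u_j$ to a route.
- It is a *shortcut* if such a path ends at some $u_i$ with $i>j$ and is no longer than the segment of $\pi$ from $u_j$ to $u_i$.

Neither property depends on which side arcs are live. Every live exit or shortcut at $u_j$ is counted in $K_j$.

*Case 1. General instances.* Let $\mathcal E_\pi$ be the event that $\pi$ is active, $Z^*$ holds, and no exit or shortcut is live. On this event, consider the route that ends a shortest path to any marked node of $R_A$. If it departed from $\pi$ and never returned, it would give a live exit. If it returned, it would give a live shortcut. So it equals $\pi$. Thus $M=1$, and the events $\mathcal E_\pi$ are disjoint.

Condition on everything except the states of the exits and shortcuts. Let $B_j$ count those that are live at $u_j$. The $B_j$ are independent. Let $Z_0$ indicate that $Z^*$ holds when all these arcs are dead. Then $W\le Z_0\prod_j(1+B_j)^{-1}$, and $\mathcal E_\pi$ has probability $Z_0\prod_j\Pr[B_j=0]$.

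For fixed $j$, write the probabilities of these arcs as $p_i=1-2^{-y_i}$. Normalization gives $y_i\le2p_i\le1$ and $y=\sum_iy_i\le2$. By concavity, $1-vp_i\le(1-v/2)^{y_i}$ for $v\in[0,1]$. Therefore
$$\mathbb E\frac1{1+B_j}=\int_0^1\prod_i(1-vp_i)\,dv\le\int_0^1(1-v/2)^y\,dv\le(7/12)^{y/2}.$$
As $(7/12)^{13/10}<1/2$, the $13/5$-th power of this quantity is at most $2^{-y}=\Pr[B_j=0]$. Multiplying over $j$ and removing the conditioning by Jensen's inequality gives $\Pr[\mathcal E_\pi]\ge w_\pi^{13/5}$.

*Case 2. Synchronous instances.* Let $\mathcal E_\pi$ be the event that $\pi$ is selected, $Z^*$ holds, and no exit is live. These events are disjoint.

Suppose an active route ends at another marked node, and let $u_j$ be its last node on $\pi$. Follow $\pi$ to $u_j$ and then that route. Prefixed by the discovery path through $e$, this is a simple path from $r$, so it meets the deadline by synchrony. This gives a live exit. Hence $M=1$ on $\mathcal E_\pi$.

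For fixed labels, let $\mathcal A$ be the event that $Z^*$ holds and $\pi$ is selected. Let $\mathcal B$ be the event that no live exit has a larger label than the arc of $\pi$ at the same node. Both are decreasing, and $\mathcal A\cap\mathcal B\subseteq\mathcal E_\pi$. By Harris's inequality, we obtain a lower bound by evaluating them on independent configurations $\omega$ and $\omega'$ that share their labels.

Let $J=\{j:K_j(\omega)>0\}$, and let $K'_j$ count the live exits at $u_j$ in $\omega'$. If $K'_j=0$ for all $j\in J$, the two events constrain disjoint sets of labels. Their joint probability over the labels is then $W(\omega)\prod_j(1+K'_j)^{-1}$. The walk bound gives $\Pr[K'_j>0]\le t$, so Harris's inequality yields
$$\mathbb E_{\omega'}\Big[\prod_j\frac1{1+K'_j}\prod_{j\in J}\mathbf 1\{K'_j=0\}\Big]\ge w_\pi(1-t)^{|J|}.$$
Finally, $1-t\ge4^{-t}$ and $W\le2^{-|J|}$, so $(1-t)^{|J|}\ge W^{2t}$. Hence $\Pr[\mathcal E_\pi]\ge w_\pi\,\mathbb EW^{1+2t}\ge w_\pi^{2+2t}$. □

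The deadline enters through the next lemma. With no conditioning, put
$$q=\Pr[M\ge1],\qquad q'=\Pr[M\ge1,Z],\qquad s=\Pr[M=1,Z].$$

**LEMMA 5.** *If $q'\ge q/12$, then $s\gtrsim q/(ta)^\beta\gtrsim tq$.*

PROOF. Let $I=\mathbf 1\{M\ge1\}$ and $I'=I\mathbf 1_Z$. Given the root, the waiting times and $A$, the walk bound gives $\mathbb EI\le t$. The conditional covariance of $I$ and $I'$ thus has mean at least $3q'/4$.

Decompose this covariance along the exploration. Revealing $e$ contributes $p_e(1-p_e)\Delta_e\Delta'_e$. Here $\Delta_e$ and $\Delta'_e$ are the changes in the conditional means of $I$ and $I'$ when $e$ goes from dead to live. We have $\Delta_e\ge0$, and $\Delta'_e\le\delta_e$ because $Z$ is decreasing.

When the exploration ends, $I$ depends only on the marks and $Z$ only on the arcs. The remaining covariance is the conditional probability of $Z$ times $(1-t)^N(1-(1-t)^N)$, and its mean is at most $s$.

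The same decomposition for the variance of $I$ gives $\mathbb E\sum_ep_e(1-p_e)\Delta_e^2\le q$, where sums run over the revealed arcs. By Cauchy–Schwarz,
$$3q'/4\le s+\Big(q\ \mathbb E\sum_ep_e\delta_e^2\Big)^{1/2}.$$
If $s\ge q'/4$ we are done. Otherwise, some time $\tau\in\{1,\dots,\alpha\}$ satisfies $\mathbb E\sum_{\tau(e)=\tau}p_e\delta_e^2\gtrsim q/a$.

At most one arc of time $\tau$ is both live and pivotal. Indeed, all live pivotal arcs lie on any shortest path to a marked node, and times strictly increase along that path. With Lemma 4, this gives
$$\mathbb E\sum_{\tau(e)=\tau}p_e\delta_e\le q,\qquad \mathbb E\sum_{\tau(e)=\tau}p_e\delta_e^{1+\beta}\le t^\beta s.$$
Hölder's inequality now gives $q/a\lesssim(t^\beta s)^{1/\beta}q^{1-1/\beta}$, as required. □

### 5.3 Seeds Inside the Core

**LEMMA 6.** *For every $x\in[0,1]^V$, we have $F(x)-\kappa L^\circ(x)\gtrsim\mu L(x)$.*

PROOF. We omit the argument $x$ and assume $L>0$. Write
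$$\Gamma=F-\kappa L^\circ=(F-\kappa L)+\kappa(L-L^\circ).$$
Suppose $\Gamma\le\eta\mu L$ for a small constant $\eta$. We derive a contradiction.

Define the events $H=\{X^\circ\ge1/2\}$ and $Z=\{X^{>\mu}<1/4\}$. Note that $Z$ is decreasing. Outside $H$, either $X\le3/4$ and $X\le3g(X)$, or $\min(1,X)-\min(1,X^\circ)\ge1/4$. Lemma 3 therefore gives
$$\mathbb E[\min(1,\ell X);\,H^c]\lesssim\ell\Gamma\le\eta tL,\qquad\Pr[Z^c]\lesssim\Gamma/\mu\le\eta L.$$
It follows that $\Pr[H\cap Z]\ge L/2$. We also have $\Pr[H]\le2L$.

Put $y_v=x_v$ if $x_v\le\mu$, and $y_v=0$ otherwise. Make each $v$ an absorber independently with probability $y_v/\mu$. It is then marked with probability $\ell y_v$. A union bound over $R\supseteq R_A$ gives
$$\Pr[M\ge1,H^c]\lesssim\eta tL,\qquad q\le3L.\tag{2}$$

Let $\mathcal D=\{M=0\}\cap Z$, and write $y(B)=\sum_{v\in B}y_v$. We claim that
$$\mathbb E[y(R^\circ);\mathcal D]\le2s/\ell.\tag{3}$$
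The binomial formula gives $\mathbb E[N;\mathcal D]=(1-t)s/t$. We treat the nodes inside and outside $R_A$ separately.

*Inside $R_A$.* Fix everything except whether $v$ is an absorber and whether it is marked. If $\{v\in R_A\}\cap\mathcal D$ holds for some choice, it holds when $v$ is an unmarked absorber. Hence
$$\Pr[v\in R_A\cap A,\ \mathcal D]\ge(1-t)(y_v/\mu)\Pr[v\in R_A,\ \mathcal D].$$
Summing over $v$ gives $\mathbb E[y(R_A);\mathcal D]\le\mu s/t=s/\ell$.

*Outside $R_A$.* Fix the root, the waiting times, $A$ and the marks. Condition on the decreasing event $\mathcal D$, and explore the whole of $R$. Color a discovered node red if it is an absorber or is discovered from a red node. Let $n_1$ count the red nodes, and let $n_2$ count the revealed live arcs leaving them.

By Harris's inequality, each revealed arc $e$ is live with conditional probability at most $p_e$, given the history. Normalization therefore gives $\mathbb En_2\le\mathbb En_1$ under this conditioning.

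Every arrival from a non-red node ends in $R_A$. Thus at least $n_1-N$ of the $n_2$ arcs discover a node. Moreover, each node of $R^\circ\setminus R_A$ receives at least two of these arcs, of which only one discovers it. Hence
$$|R^\circ\setminus R_A|\le n_2-n_1+N.$$
So $\mathbb E[y(R^\circ\setminus R_A);\mathcal D]\le\mu\,\mathbb E[N;\mathcal D]\le s/\ell$. This proves (3).

On $H\cap Z$ we have $y(R^\circ)\ge1/4$, so (3) gives $\Pr[M=0,H,Z]\le8s/\ell$. Consequently $q'\ge L/2-8s/\ell\ge L/2-q'$, and $q'\ge L/4\ge q/12$. Lemma 5 now gives $s\gtrsim tL$.

On the other hand, apply (1) to the marks on $H\cap Z$, and apply (2) outside $H$. We obtain
$$s\le O(\eta tL)+\frac\ell{16}\cdot\frac{8s}\ell+\frac{3L}a.$$
Thus $s\lesssim(\eta+1/(ta))\,tL$. This is a contradiction when $\eta$ is small and $\alpha_0$ is large. □

### 5.4 Seeds Outside the Core

**LEMMA 7.** *Let $S^*\subseteq V$ have indicator vector $\chi$, and let $x\in[0,1]^V$. Put*
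$$\Gamma=(F-\kappa L)(x)+(Q-\kappa L)(\chi)+(Q-\kappa L)\big(\tfrac{x+\chi}2\big).$$
*Then $\Phi(S^*)-L^\circ(\chi)\le O(\ell\Gamma)+\Phi(S^*)/a$.*

PROOF. Let $Y=|R\cap S^*|$. Applying Lemma 3 to the three vectors shows that each of the following events has probability $O(\Gamma)$.

1. $Y\ge2$. Here $g(Y)=1$.
2. Some $v\in R$ has $x_v>1/4$. Here we take $\zeta=1/4$.
3. $Y=0$ and $X\ge1/4$. Here $g(X/2)\ge1/8$ or $g(X)\ge1/2$.
4. $Y=1$ and $X\le1/2$. Here $g((X+1)/2)\ge1/4$.

We must bound the probability that $S^*$ meets $R$ but not $R^\circ$. This requires $r\notin S^*$, and we restrict all events below to that case.

Explore without revealing arcs into $S^*$, and let $R'$ be the set found. Let $K$ count the live arcs among those skipped. Given this exploration, $K$ is a sum of independent indicators. We have $K=0$ exactly when $Y=0$, and then $R=R'$. If $K\ge2$, then event 1 holds or $S^*$ meets the core. It remains to bound $\Pr[K=1]$.

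By (1) and event 3, the part with $\sum_{v\in R'}x_v\ge1/4$ is at most $O(\ell\Gamma)+\Phi(S^*)/a$.

On the remaining part, let $o$ be the head of the single live arc. With conditional probability at least $1/4$, all arcs leaving $o$ are dead, since $1-p\ge4^{-p}$ for $p\le1/2$. Then $R=R'\cup\{o\}$, and event 2 or event 4 holds. So this part has probability $O(\Gamma)$. □

### 5.5 Approximation Bound and Time Complexity

**THEOREM 3.** *On normalized instances, with arbitrary login probabilities and locations, Core-IM runs in time polynomial in the input size and $\alpha$. With probability at least $1-1/n$, its ratio is $\kappa+\Omega(\alpha^{-5/8})$. On normalized synchronous instances, its ratio is $\kappa+\Omega(\alpha^{-1/2}/\log^2(2\alpha))$ with the same probability.*

PROOF. The algorithm draws polynomially many samples, solves two linear programs, and approximately solves one concave program. This gives the time bound.

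Each of $L,L^\circ,Q,F$ averages $[0,1]$-valued functions that are 1-Lipschitz in the 1-norm. Apply Hoeffding's inequality on a grid of step $\varepsilon/(4n)$. With probability at least $1-1/n$, all four estimates are within $\varepsilon$ throughout $[0,1]^V$. We assume this event.

Let $S$ be the output, and let $S^*$ be optimal with indicator $\chi$. Rounding gives $F(x^i)\le\Phi(S)+2\varepsilon$. Since $\hat Q\le\hat F$, it also gives $Q(y)\le\Phi(S)+3\varepsilon$ for every $y\in\mathcal P$.

The concave function $L$ is at least $OPT-2\varepsilon$ at $x^1$, at $\chi$ and at their midpoint. Hence each of the three terms in Lemma 7, applied with $x=x^1$, is at most
$$\Lambda=\Phi(S)-\kappa\,OPT+5\varepsilon.$$
Writing $\varphi=OPT-L^\circ(\chi)$, we obtain $\varphi\le O(\ell\Lambda)+OPT/a$.

Next, $L^\circ(x^2)\ge OPT-\varphi-2\varepsilon$. By Lemma 6 and $L\ge L^\circ$, there is a small absolute constant $c>0$ with
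$$\Phi(S)+2\varepsilon\ge(\kappa+c\mu)(OPT-\varphi-2\varepsilon).$$
Thus $\Lambda\ge c\mu\,OPT-\varphi$. Combining the two bounds gives $\ell\Lambda\gtrsim(c\mu-1/a)\,OPT$.

Since $\varepsilon\le OPT/a$ and $\alpha_0$ is large, we conclude that
$$\Phi(S)-\kappa\,OPT\gtrsim(t/\ell^2)\,OPT.$$
The two choices of $t$ give the stated ratios, because $8/13<5/8$. □

## 6. CONCLUSIONS

We have shown that a deadline makes normalized targeted influence maximization easier by an amount polynomial in $1/\alpha$. Assuming the UGC and NP ⊄ BPP, the best polynomial-time gain over $1-1/e$ lies between $\Omega(\alpha^{-5/8})$ and $O(\alpha^{-1/2})$. On normalized synchronous instances, it is $\alpha^{-1/2}$ up to a factor $O(\log^2(2\alpha))$. Without any complexity assumption, greedy selection falls short of the achievable order.

The constants are not optimized, so the results give no numerical prediction for short deadlines. The exponent gap arises only from the shortcuts in Case 1 of Lemma 4. Future work includes closing this gap and extending Core-IM to edges of probability above $1/2$.
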